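\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}

\title{\textsc{Buffer anomalies in wormhole routing}\\
  How Much One More Flit Can Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how worst-case delays depend on the buffer size in feedforward
networks of binary wormhole switches, in a synchronous model with FIFO input
buffers of $z$ flits and round-robin outputs. For given traffic proportions,
the \emph{capacity} is the supremum of the link loads at which delays are
bounded for every choice of burst sizes. First, we construct trees of $n$
switches, with two packet lengths $L$ and $O(L\log n)$, whose capacity is $1$
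for $z<L/2$ and for infinite buffers, but $\Theta(1/n)$ for \emph{every}
finite $z\geq L/2$. No network has capacity below $1/(2n)$, so this loss is
the largest possible up to a constant. On these trees, every delay bound that
is monotone in $z$ misses the admissible load by a factor of order $n$ at some
buffer sizes. Second, for sporadic flows with a single packet length, we show
that one more flit per buffer can cost a factor $\Omega(n/\log n)$, even if
round-robin is then replaced by any other work-conserving arbitration. Finally,
for sporadic flows at load below $1/2$, we show that the sets of buffer sizes at
which a network can be unstable are exactly the finite sets.
\end{abstract}

\textbf{Keywords} Network Calculus, Wormhole Routing, Buffer Sizing, Stability,
Lower Bounds.

\section*{Introduction}

Farhi and Gaujal~\cite{FG10} proposed a network calculus for feedforward
networks of binary wormhole switches with FIFO inputs and round-robin outputs;
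see also~\cite{BFG12}. They treat buffers as a flow control window, whose
service curve grows with the buffer size $z$. In their switch example, passing
from $z=8$ to $z=9$ lowers the delay bound from $129.16$ to $72.91$. Later
analyses describe backpressure in more
detail~\cite{QLD10,FFF11,Rah13,MA16,GM19}. In this article we ask how accurate
such a calculus can become while keeping the rule that a larger buffer gives a
better guarantee.

In the worst case, it cannot do much better than a trivial bound. A network of
$n$ binary switches has bounded delays when every link has load below $1/(2n)$,
simply because some flit is always moving. We give trees, with routes of at
most five links and two packet lengths, that have bounded delays at every load
below $1$ when $z$ is less than half of the shorter length. For every larger
finite $z$, delays are unbounded at load $180/n$
(Theorem~\ref{main}). The bursts we use grow linearly with $z$, and are of six
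packets at the threshold. On these trees, no bound that decreases with $z$
certifies more than $360$ times the trivial load (Corollary~\ref{mono}). We then
turn to sporadic flows. Theorem~\ref{equal} gives a loss of order $n/\log n$
with a single packet length, and Theorem~\ref{sets} characterizes the possible
sets of unstable buffer sizes at load below $1/2$. All results concern the
synchronous switch of Section~\ref{model}. We do not know whether a loss of
order $n$ is possible on such trees with a single packet length.

The mechanism is the following. With small buffers, a blocked packet keeps the
link on which it entered. A newcomer then waits behind one blocked packet only,
and waiting times add up along one branch of the tree. With larger buffers, the
blocked packet gives the link to a second packet, which will be blocked in
another branch. The newcomer waits for both, and waiting times double at each
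branching.

Throughput is known to increase with buffer sizes in several classes of
queueing networks~\cite{TW89}. On the other hand, anomalies are known in
paging~\cite{BNS69}, and in packet routing with respect to the injection
rate~\cite{Fei99}. Two lines of work are closest to ours. Baron, Ginosar and
Keslassy~\cite{BGK09} showed that increasing a \emph{link speed} can destabilize
a small-buffer network, including a round-robin wormhole network. For
priority-preemptive wormhole networks, Xiong et al.~\cite{XLWX16} and Indrusiak,
Burns and Nikoli\'c~\cite{IBN16} showed that buffered flits can interfere
several times with one packet. The bounds of~\cite{IBN16} grow with the buffer
size, and their simulations show moderate increases in latency, for instance
from $336$ to $352$ cycles. To our knowledge, the largest loss of capacity that
additional buffer space can cause had not been determined. We also use two known
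ideas: the recursion on link holding times of~\cite{FFF09,Rah13}, and the fact
that consecutive packets of one source extend chains of blocking, which is
discussed in~\cite{GM19}.

\section{Wormhole routing}\label{model}

A network is a finite acyclic directed graph of \emph{binary switches}, each
with at most two inputs and two outputs. Each output drives a link, which ends
at a sink or at an input of another switch. An input fed by a link has a FIFO
\emph{buffer} of $z$ flits, $z\in\{1,2,\ldots,\infty\}$. An input fed by a source
has an unbounded FIFO \emph{source queue}. Both are called queues.

A packet has a fixed route and at least two flits. The first is its
\emph{header} and the last is its \emph{tail}. Time is slotted. A packet released
at slot $t$ is put entirely in its source queue at the beginning of that slot,
and simultaneous releases may be ordered arbitrarily. Each slot has two steps.
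\begin{itemize}
\item \emph{Arbitration.} A header at the front of a queue requests its next
  link, unless its packet already owns it. A free link that is requested is
  granted to one requester, which owns it until its tail has crossed. Any such
  rule is called \emph{work-conserving}. Unless stated otherwise we use
  \emph{round-robin}: if both inputs request a free link, it goes to the input
  that did not receive the previous grant of this link.
\item \emph{Transmission.} The front flit of a queue crosses its next link if its
  packet owns the link and there is room at the other end. There is room at a
  sink, in a buffer with fewer than $z$ flits, and in a buffer whose own front
  flit leaves in the same slot. A flit crosses at most one link per slot.
\end{itemize}
The second step is well defined in reverse topological order. The following
facts hold for any work-conserving arbitration, even with unequal buffers.

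\begin{prop}\label{basic}
(a) A packet that owns a link has a flit at the front of the queue from which it
uses this link.

(b) Let $N$ be a set of switches that contains the successors of each of its
members. In every slot in which a queue of $N$ is nonempty, a flit leaves a
queue of $N$.
\end{prop}
\begin{proof}
(a) We use induction on time. The claim holds at the grant, and remains true
while the front flit stays. Suppose that this flit leaves and is not the tail.
If the next flit is in the same queue, it comes to the front. Otherwise the
packet owns the incoming link. By induction the next flit is at the front of the
previous queue, and it takes the freed place in the same slot.

(b) Take the last nonempty switch of $N$ in a topological order. After
arbitration one of its links is owned. The owner has a front flit by (a), and
the link ends at a sink or at an empty buffer.
\end{proof}

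\section{Network calculus}

A flow $f$ has a route, a packet length $\ell_f$, a burst $b_f$ and a packet rate
$\theta_f$. It releases at most $b_f+\theta_f(t-s)$ packets in the slots
$s,\ldots,t$. This is the usual $(\sigma,\rho)$ arrival
constraint~\cite{Cha00,BT01}, with parameters $(b_f\ell_f,\theta_f\ell_f)$. The
flow is \emph{sporadic} with integer period $P$ if $b_f=1$ and $\theta_f=1/P$. The
\emph{load} of the network is
$$\rho=\max_e\sum_{f\text{ crossing }e}\theta_f\ell_f .$$
The delay of a packet runs from its release until its tail enters a sink.

\begin{defi}
A network with its flows is \emph{stable} if delays are uniformly bounded over
all runs that start empty and satisfy the arrival constraints. Given the rates up
to a common factor, the \emph{capacity} $c(z)$ is the supremum of the loads at
which the network is stable for every choice of bursts.
\end{defi}

Clearly $c(z)\leq1$. Standard busy period arguments give the following
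guarantees.

\begin{prop}\label{trivial}
Consider a network of $n$ switches with given flows.

(a) If $\rho<1/(2n)$, it is stable, with a delay bound independent of $z$.

(b) If it is stable for $z=\infty$, it is stable for all large enough $z$.

(c) If $\rho<1/2$, it is stable for $z=\infty$.
\end{prop}
\begin{proof}
(a) There are at most $2n$ links. The packets released in $t$ consecutive slots
therefore need at most $B+2n\rho t$ link crossings by flits, where $B$ depends
only on the flows. By Proposition~\ref{basic}(b), the network stays nonempty for
at most $B/(1-2n\rho)$ consecutive slots.

(b) Bounded delays give bounded queue lengths. If $z$ exceeds that bound, the
runs are the same as for $z=\infty$.

(c) With infinite buffers, every nonempty switch sends a flit in every slot.
Suppose, by induction in topological order, that flits reach a given switch with
bounded delay. Then at most $B'+2\rho t$ flits reach it in $t$ slots, for a
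constant $B'$. So its busy periods are bounded.
\end{proof}

\section{Tree networks}

We build a network from a rooted tree in which the root has two children and
every vertex has at most two. Children are called left and right, and an only
child is a right child.

Each vertex $u$ has a switch $S_u$, with a source queue as one input and with an
output link $e_u$, called a \emph{shared link}. If $u$ is a leaf, $e_u$ ends at a
sink. Otherwise it ends at the buffer $\beta_u$ of a one-input switch $B_u$. For
each child $v$ of $u$, a link $p_v$ goes from $B_u$ to the second input of $S_v$,
whose buffer is denoted by $\alpha_v$. A second output $x_v$ of $S_v$ goes to a
sink. We write $N_u$ for the set of switches of $u$ and of its descendants.

The source of a leaf $u$ has one flow, with route $e_u$ and packet length $M$.
The source of an inner vertex $u$ has one flow for each child $v$, with route
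$$\text{source of }u\xrightarrow{\;e_u\;}\beta_u\xrightarrow{\;p_v\;}\alpha_v
\xrightarrow{\;e_v\;}\beta_v\xrightarrow{\;p_w\;}\alpha_w
\xrightarrow{\;x_w\;}\text{sink},$$
where $w$ is the right child of $v$. If $v$ is a leaf, the route ends with $e_v$.
These packets have length $L$, except those of the root, which have length
$L_0\leq L$. We will take $L_0=L$ in Theorems~\ref{main} and~\ref{equal}.

A packet crossing $e_u$ is \emph{local} at $u$ if it comes from the source of
$u$. Otherwise it comes from the source of the parent, and is a \emph{transit}
packet at $u$. Each link $p_v$ or $x_v$ is used from one input only, so by
Proposition~\ref{basic}(a) a request for it is granted at once.

\subsection{Committed packets}

We say that a packet is \emph{committed} once it has been granted the last shared
link of its route. After arbitration, a committed packet with a flit at the front
of a queue always owns the next link of that flit.

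\begin{prop}\label{commit}
(a) If all packets in $N_u$ are committed, every nonempty queue of $N_u$ sends a
flit.

(b) Let $2z<L$. A packet whose tail has crossed $e_v$, with $v$ not the root, is
committed. Moreover, every queue whose front flit belongs to a committed packet
sends that flit.
\end{prop}
\begin{proof}
(a) By induction in reverse topological order, the next buffer of a front flit,
if there is one, is empty or sends a flit.

(b) The first claim is clear for transit packets and for leaves. A local packet
of an inner vertex $v$ has $L>2z$ flits, and only two buffers separate its two
shared links. So its header has crossed the second link when its tail has crossed
the first.

For the second claim we use the same induction as in (a). Consider a front flit
of a committed packet $Q$, and suppose that its next buffer is nonempty. It
suffices to show that the packet $R$ at the front of this buffer is committed.
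This is clear if $R=Q$. Otherwise $R$ is ahead of the header of $Q$. Since $Q$ is
committed, the buffer then lies after the last shared link $e_v$ of $Q$. Hence
the tail of $R$ has crossed $e_v$, and the first claim applies.
\end{proof}

\subsection{Small buffers}

\begin{prop}\label{small}
Let $2z<L$, let $H$ be the height of the tree, and let $D=M+HL+2$. Suppose that
the flows of one source have total burst $b$ and total packet rate at most $1/D$.
Then their delays are at most $bD+2L$, whatever the other sources release.
\end{prop}
\begin{proof}
By Propositions~\ref{basic}(a) and~\ref{commit}(b), a packet owns its last shared
link for as many slots as it has flits. We claim that a local packet $Q$ of a
non-root vertex $u$ of height $j$ owns $e_u$ for at most $M+jL$ slots. This holds
for leaves.

Let $u$ be an inner vertex, and let $Q$ be bound for the child $v$. While $Q$
owns $e_u$, all packets ahead of it in $\beta_u$ and $\alpha_v$ are committed. So
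$Q$ sends a flit over $e_u$ in every slot, except possibly when its header is at
the front of $\alpha_v$ and is refused $e_v$. By round-robin, this header waits
for at most one local packet of $v$, hence for at most $M+(j-1)L$ slots. The claim
follows.

Call a packet of a non-root source \emph{done} when its tail has crossed its
first shared link. Call a root packet done when its tail has crossed its second
shared link. Suppose that a packet has been released and that all earlier packets
of its source are done. If it is not a root packet, it waits for at most one
transit packet, and is done within $L+M+(H-1)L\leq D$ slots. A root packet needs
at most $2$ slots to reach the front of its buffer $\alpha_v$, at most $M+(H-1)L$
slots to obtain $e_v$, and $L_0$ slots to cross it. This is again at most $D$.

Let $a_1\leq a_2\leq\cdots$ be the release times at the source. Packet $k$ is
thus done by time $\max_{i\leq k}\,(a_i+(k-i+1)D)$. Since
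$k-i+1\leq b+(a_k-a_i)/D$, this is at most $a_k+bD$. A done packet is committed,
as is every packet ahead of its tail in a buffer. Its tail therefore spends at
most $z$ slots in each of at most four buffers, and $4z<2L$.
\end{proof}

\section{Traps}

In this section $L/2\leq z<\infty$. We set
$$q=\lfloor 2z/L\rfloor\geq1,\qquad K=q+1,\qquad\text{so that}\qquad
qL\leq 2z\leq KL-1 .$$
For a vertex $u$ of height $j$ we set $\lambda_u=1+jqL$. The \emph{marks} of a
sequence of packets are its headers and tails: marks $2i-1$ and $2i$ are the
header and the tail of packet $i$.

\begin{defi}\label{trap}
Let $u$ be a non-root vertex. An \emph{$(m,T)$-trap} at $u$ is a finite list of
releases at sources of $N_u$, in slots of $[-\lambda_u,T)$, with the following
property. Take any run and any $s\leq-\lambda_u$ such that
\begin{itemize}
\item $N_u$ is empty just before the releases of slot $s$;
\item the releases in $N_u$ during $[s,T)$ are those of the list;
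\item no transit packet requests $e_u$ during $[s,0)$.
\end{itemize}
Then mark $m$ of the transit packets at $u$, counted from slot $s$, does not
cross $e_u$ before slot $T$.
\end{defi}

A trap can be shifted in time, and an $(m,T)$-trap is also an $(m',T)$-trap for
$m'\geq m$. We build a trap at $u$ from one burst at the source of $u$ and from
shifted traps at its children. The time windows of the latter will lie in
$[-\lambda_u,T)$. They then inherit the first two conditions of
Definition~\ref{trap}, and only the third needs checking. We use two
observations.

\subsubsection*{Buffering effect}

Under the conditions of Definition~\ref{trap}, let an inner vertex $u$ release a
single burst of at least $K$ packets at slot $-qL-1$. The owner of $e_u$ is
stopped only if $\beta_u$ and one buffer $\alpha_v$ are both full, which requires
that $2z\geq qL$ flits have already crossed $e_u$. So the first $q$ packets cross
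without interruption, and packet $K$ is granted $e_u$ at slot $-1$. Therefore:
\begin{itemize}
\item[(B)] $K$ local packets are granted $e_u$ before any transit packet requests
it. No packet of $u$ requests the shared link of a child before slot $-qL$.
\end{itemize}

\subsubsection*{FIFO effect}

Consider a group of consecutive flits in the order of $\beta_u$, all bound for
the child $v$. Since $\alpha_v$ holds at most $z$ flits, we have:
\begin{itemize}
\item[(F)] A flit that is followed by at least $z$ flits of the group has left
$\alpha_v$ once the whole group has crossed $p_v$. Only after this can a flit
behind the group leave $\beta_u$.
\end{itemize}
Among $K$ packets of length $L$, mark $K$ has position at most $KL/2$. It is thus
followed by at least $KL/2>z$ flits, and (F) applies to it.

\subsection{Buffers of half a packet}

\begin{prop}\label{half}
Let $L=2z$ and $M\geq L$. Let $u$ be a non-root vertex whose subtree is complete
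binary of height $j$. Then $u$ has a $(1,T_j)$-trap, with
$$T_j=2^j(M-z)+z-1,$$
that releases one packet of each flow starting in $N_u$. Moreover, under the
conditions of Definition~\ref{trap}:
\begin{itemize}
\item[(i)] at each vertex of the subtree, the local packets of the trap are
granted the shared link before any transit packet requests it;
\item[(ii)] once the first transit header has crossed $e_u$, all packets of the
trap are committed, and those of the leaves have been delivered.
\end{itemize}
\end{prop}
\begin{proof}
At a leaf we release one packet at slot $-1$. It owns $e_u$ through slot $M-2$,
and $T_0=M-1$.

For $j\geq1$ we have $q=1$ and $K=2$. At slot $-L-1$ we release a packet $Q_1$ for
the left child $v$, followed by a packet $Q_2$ for the right child $w$. By (B),
both precede any transit packet. We add the trap of $v$, shifted by $-L$. Then the
header of $Q_1$ does not cross $e_v$ before slot $t=T_{j-1}-L$.

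Before slot $t$, at most $z$ of the $2z$ flits of $Q_1$ cross $p_v$. Hence the
header of $Q_2$ does not cross $p_w$ before slot $t+z$, and does not request $e_w$
before slot $t+z+1$. We add the trap of $w$, shifted by $t+z+1$. Then the header
of $Q_2$ does not cross $e_w$ before slot
$$t+z+1+T_{j-1}=2T_{j-1}-z+1=T_j .$$

The packet $Q_2$ and the first transit header make $2z+1$ flits, all routed
through $\beta_u$ and $\alpha_w$. So when the transit header crosses $e_u$, the
header of $Q_2$ has crossed $e_w$, in that slot or earlier. This proves the trap
property. By (F), the header of $Q_1$ has then also crossed $e_v$, so (ii) follows
by induction. Statement (i) follows from (B) and induction.
\end{proof}

\subsection{Arbitrary finite buffers}

With larger buffers, many transit packets must pass before the local packets are
forced out. A branching then doubles the duration of a trap, but the trap holds a
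later mark. We make up for this with single-child vertices, each of which gains
$q$ marks.

\begin{prop}\label{steps}
Let $L_0=L$, and let $u$ be a non-root vertex.

(a) If $u$ is a leaf, it has a $(K,T)$-trap for every integer
$0\leq T\leq KM/2-1$.

(b) If $u$ has one child, which has an $(m+q,T)$-trap with $K\leq m\leq3K$ and
$T\geq qL$, then $u$ has an $(m,T-qL)$-trap.

(c) If $u$ has two children, each with a $(K,T)$-trap, $T\geq qL$, then $u$ has a
$(2K+1,2T-qL)$-trap.

The source of $u$ releases a single burst, of $K$ packets in case (a) and of $3K$
packets in cases (b) and (c).
\end{prop}
\begin{proof}
By round-robin, a local packet passes between any two transit packets as long as
the source queue is nonempty.

(a) Release $K$ packets at slot $-1$. Transit mark $K$ belongs to transit packet
$\lceil K/2\rceil$, which is preceded by at least $\lceil K/2\rceil$ packets of
length $M$.

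(b) Release $3K$ packets at slot $-qL-1$, and add the trap of the child $w$,
shifted by $-qL$. This trap applies by (B). It remains to prove that
\begin{equation}\label{push}
\text{transit mark $m$ does not cross $e_u$ before local mark $m+q$ crosses $e_w$.}
\end{equation}
Write $m=2i-a$ and $m+q=2k-a'$ with $a,a'\in\{0,1\}$. The first mark is flit
$L-a(L-1)$ of transit packet $i$. The second is flit $L-a'(L-1)$ of local packet
$k$. From $K\leq m\leq3K$ we get $i\leq2K$ and $K\leq k\leq K+i-1$.

By (B) and round-robin, transit packet $r$ is preceded on $e_u$ by at least
$\min(3K,K+r-1)$ local packets. In the sequence of all packets crossing $e_u$,
transit packet $i$ therefore has rank at least $K+2i-1$. Local packet $k$ is
preceded by at most $k-K$ transit packets, so it has rank at most $2k-K$. Since
$2(i-k)=a-a'-q$, the positions of the two marks in the sequence of flits differ
by at least
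$$\bigl(2K+2(i-k)-1\bigr)L-(a-a')(L-1)=KL+a-a'\geq KL-1\geq2z .$$
Thus there are at least $2z+1$ flits from the local mark to the transit mark, both
included. All of them go through $\beta_u$ and $\alpha_w$, in order. When the last
one has crossed $e_u$, the first one has left $\alpha_w$. This
proves~(\ref{push}).

(c) At slot $-qL-1$, release $K$ packets for the left child $v$, followed by $2K$
packets for the right child $w$. Add the trap of $v$, shifted by $-qL$. Then mark
$K$ of the left packets does not cross $e_v$ before slot $T-qL$. By (B) the left
packets are consecutive in $\beta_u$, so by (F) no right packet requests $e_w$
before that slot.

Add the trap of $w$, shifted by $T-qL$. Then mark $K$ of the right packets, which
is local mark $3K$, does not cross $e_w$ before slot $2T-qL$. This mark and all
flits behind it, local or transit, are routed through $\alpha_w$. So the proof
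of~(\ref{push}) applies with $m=3K-q=2K+1$.
\end{proof}

\subsection{Repetition}

A trap needs an empty subtree. We therefore let the root alternate between its
two subtrees, so that one empties while the other blocks.

Let a child $v$ of the root have an $(m,T)$-trap. A \emph{block} is a group of $A$
consecutive root packets bound for the same child, where $A$ is such that mark $m$
is followed by at least $z$ flits of the block. Suppose that the conditions of
Definition~\ref{trap} hold, and that $N_v$ receives nothing but the trap and one
block. We say that the trap \emph{clears in $C$ slots} if, in every such run,
$N_v$ is empty $C$ slots after the whole block has crossed $p_v$.

\begin{prop}\label{repeat}
Suppose that both children of the root have $\lambda_v=\lambda$, and have
$(m,T)$-traps that clear in $C\geq1$ slots, with $C+\lambda\leq T$. Let the root
release a left block and then a right block every $P$ slots, where $P<2T$. Then
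one can release copies of the traps, with shifts at least $2T$ apart on each side,
so that the delays of the root packets are unbounded. In this run, each subtree
handles one trap and one block at a time, under the conditions of
Definition~\ref{trap}.
\end{prop}
\begin{proof}
Release the first blocks at slot $\lambda$. We place one trap per block, in order.
Suppose that traps $1,\ldots,j-1$ have been placed, and that the conditions of
Definition~\ref{trap} hold for them. In the run with these traps and all the
blocks, let $\tau_j$ be the slot in which the first header of block $j$ leaves the
buffer $\beta$ of the root. It is finite by Proposition~\ref{basic}(b), because
only finitely many crossings can precede it.

If $j\geq2$, then by (F) mark $m$ of block $j-1$ has crossed its second shared
link before slot $\tau_j$. Trap $j-1$, which is shifted by $\tau_{j-1}$, gives
\begin{equation}\label{gap}
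\tau_j\geq\tau_{j-1}+T .
\end{equation}
Let $v$ be the destination child of block $j$. If $j\geq3$, block $j-2$ has
crossed $p_v$ before slot $\tau_{j-1}$. So $N_v$ is empty from slot
$\tau_{j-1}+C\leq\tau_j-\lambda$ until block $j$ enters it. If $j\leq2$, then
$N_v$ has always been empty.

We add the trap of $v$, shifted by $\tau_j$. This changes nothing before slot
$\tau_j-\lambda$. The subnetwork $N_v$ acts on the rest of the network only through
$\alpha_v$, which stays empty until block $j$ enters. Hence $\tau_1,\ldots,\tau_j$
are unchanged, and the conditions of Definition~\ref{trap} hold for trap $j$. They
still hold for trap $j-2$, whose window ends at
$\tau_{j-2}+T\leq\tau_j-\lambda$.

Since $\tau_j\to\infty$, this defines a limit run in which~(\ref{gap}) holds for
all $j\geq2$. Block $2j+1$ is released at slot $\lambda+jP$, and
$\tau_{2j+1}\geq\lambda+2jT$. Its delay is at least $j(2T-P)$.
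\end{proof}

\section{Buffer anomalies in feedforward networks}

\subsection{The largest possible loss}

\begin{theo}\label{main}
For all integers $L\geq3$ and $h\geq4$, there is a tree network of
$n=18\cdot2^h-14$ round-robin switches, with packet lengths $L$ and $64hL$, and
there are traffic proportions, such that
$$c(z)=1\quad\text{if $z<L/2$ or $z=\infty$},\qquad\qquad
\frac1{2n}\leq c(z)\leq\frac{180}{n}\quad\text{if $L/2\leq z<\infty$}.$$
In the second case, bursts of $3(\lfloor2z/L\rfloor+1)$ packets make the network
unstable at every load $\rho\geq180/n$.
\end{theo}
\begin{proof}
Let $G_0$ be a leaf. Let $G_{j+1}$ be a path of three single-child vertices
leading to a vertex whose two subtrees are copies of $G_j$. Then $G_h$ has height
$4h$, with $2^h$ leaves and $4(2^h-1)$ inner vertices. Our tree is a root with two
copies of $G_h$, which gives $18\cdot2^h-14$ switches.

We take $L_0=L$ and $M=64hL\geq256L$. The flows of the leaves have packet rate
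$3\theta$. All other flows, which we call short, have packet rate $\theta$. The
shared links of the leaves are the most loaded, so $\rho=\theta(3M+L)$.

\emph{Small buffers.} Let $2z<L$ and $\rho<1$. We have
$D=M+(4h+1)L+2\leq3M/2$, hence $2\theta D\leq1$. By Proposition~\ref{small}, the
short flows have bounded delays. For a leaf $u$, at most $B+\theta Lt$ transit
flits then cross $e_u$ in $t$ slots, for a constant $B$. This link carries a flit
in every slot in which the source queue of $u$ is nonempty. As $\rho<1$, the busy
periods of this queue are bounded. So $c(z)=1$.

\emph{Infinite buffers.} Let $z=\infty$ and $\rho<1$. A switch of an inner vertex
carries at most four short flows, and $4\theta L<1$. The buffer $\alpha_u$ of a
leaf carries at most two. A packet at its front leaves within $M+L$ slots, and
$2\theta(M+L)<1$. The induction of Proposition~\ref{trivial}(c) now shows that the
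short flows have bounded delays. We conclude as above that $c(\infty)=1$.

\emph{Other buffers.} Let $L/2\leq z<\infty$. The lower bound is
Proposition~\ref{trivial}(a). For the upper bound, we show that the top vertex of
$G_j$ has a $(K,U_j)$-trap, where
$$U_j=2^jK(M/2-4L)+4qL .$$
For $j=0$ we have $U_0=KM/2-4L$, and Proposition~\ref{steps}(a) applies. In
$G_{j+1}$, part (c) gives a $(2K+1,2U_j-qL)$-trap at the top branching vertex.
Since $K+3q\geq2K+1$, it also holds mark $K+3q$. Three applications of part (b)
give a trap for mark $K$, with duration $2U_j-4qL=U_{j+1}$. We put $T=U_h$, so that
$$T\geq\tfrac{31}{64}\,2^hKM .$$

Take blocks of $A=K$ packets. Once a block has crossed $p_v$, its mark $K$ has
crossed $e_v$ by (F), so all releases of the trap have taken place. By round-robin,
all leaf sources are empty $K(M+L)$ slots later. At most
$3K\cdot4(2^h-1)+K\leq12\cdot2^hK$ short packets remain, and each needs at most
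$5L$ crossings. By Proposition~\ref{basic}(b), the trap clears in
$C=K(M+L)+60\cdot2^hKL$ slots. Since $\lambda=1+4hqL\leq2^hKL$, we get
$$C+\lambda\leq KM+62\cdot2^hKL\leq
\Bigl(\tfrac1{16}+\tfrac{62}{256}\Bigr)2^hKM\leq T .$$

We apply Proposition~\ref{repeat} with $P=T$. Each root flow releases $K$ packets
every $T$ slots. Every other flow releases bursts of at most $3K$ packets, at least
$2T$ slots apart. This run satisfies the arrival constraints with bursts $3K$ as
soon as $\theta\geq3K/(2T)$. Finally,
$$\frac{3K}{2T}\,(3M+L)\leq\frac{96}{31}\Bigl(3+\frac1{256}\Bigr)2^{-h}
<10\cdot2^{-h}<\frac{180}{n}. \qedhere$$
\end{proof}

By a \emph{delay bound} we mean any function of the network, its flows and $z$,
with values in $[0,\infty]$, that is at least the worst-case delay. It need not be
computable.

\begin{coro}\label{mono}
Take the network of Theorem~\ref{main}, with bursts of six packets and any load
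$180/n\leq\rho<1$.

(a) A delay bound that is non-increasing in $z$ is infinite for all $z<L/2$,
although the network is stable for these $z$.

(b) A delay bound that is non-decreasing in $z$ is infinite for all $z\geq L/2$,
although the network is stable for all large enough $z$.
\end{coro}
\begin{proof}
For $z=\lceil L/2\rceil$ we have $K=2$, so the network is unstable and every delay
bound is infinite. The stability claims follow from Theorem~\ref{main} and
Proposition~\ref{trivial}(b).
\end{proof}

The order $1/n$ cannot be lowered, since the bound of Proposition~\ref{trivial}(a)
does not depend on $z$ and is finite for $\rho<1/(2n)$.

\subsection{Sporadic flows with one packet length}

\begin{theo}\label{equal}
Let $z_0\geq2$, $L=2z_0$ and $h\geq4$. Consider the network of the complete binary
tree of height $h+1$, which has $n=6\cdot2^h-2$ switches. Let all packets have
length $L$, and let all flows be sporadic with period $P$.

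(a) If $z<z_0$ and $P\geq2(h+2)L+4$, then under round-robin all delays are at most
$2(h+3)L+4$.

(b) If $z=z_0$ and $P\leq2^hL$, then the network is unstable under every
work-conserving arbitration.
\end{theo}
\begin{proof}
(a) Apply Proposition~\ref{small} with $D=(h+2)L+2$ and $b\leq2$.

(b) Proposition~\ref{half} gives traps with $T=2^hz_0+z_0-1$, so $2T>P$. Take
blocks of one packet. Once this packet has crossed $p_v$, its header has crossed
$e_v$ by (F). By Proposition~\ref{half}(ii), all packets in $N_v$ are then
committed, and each source queue holds at most $L$ flits. By
Proposition~\ref{commit}(a), the trap clears in $C=L+4z_0=3L$ slots. We have
$C+\lambda=(2h+6)z_0+1\leq T$, so Proposition~\ref{repeat} gives a round-robin run
with unbounded delays. In it, the releases of each flow are at least $P$ slots
apart.

By Proposition~\ref{half}(i), no free link is ever requested by two packets at once
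in this run. It is therefore also the run of every other work-conserving
arbitration.
\end{proof}

\begin{exam}
We take $L=10$, the minimum packet length in the switch example of~\cite{FG10}.
Theorem~\ref{equal} gives the following values, in slots.
\begin{center}
\begin{tabular}{|c|c||c|c||c|}
\hline
 & & \multicolumn{2}{c||}{$z=4$} & $z=5$\\
$h$ & $n$ & stable for $P\geq$ & delay at most & unstable for $P\leq$\\
\hline
4 & 94 & 124 & 144 & 160\\
6 & 382 & 164 & 184 & 640\\
8 & 1534 & 204 & 224 & 2560\\
10 & 6142 & 244 & 264 & 10240\\
\hline
\end{tabular}
\end{center}
\end{exam}

\subsection{Sets of unstable buffer sizes}

For fixed flows with load below $1/2$, all large buffers give stability. We show
that this is the only restriction on the set of stable buffer sizes.

\begin{theo}\label{sets}
Let $Z$ be a set of positive integers. The following are equivalent.
\begin{itemize}
\item[(i)] Some feedforward network of binary round-robin switches, not necessarily
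connected, with sporadic flows and load below $1/2$, is unstable exactly for the
buffer sizes $z\in Z$.
\item[(ii)] $Z$ is finite.
\end{itemize}
If $Z$ is finite and nonempty, $10|Z|$ switches suffice.
\end{theo}
\begin{proof}
Parts (b) and (c) of Proposition~\ref{trivial} show that (i) implies (ii). For the
converse, a single switch realizes the empty set. By taking disjoint unions, it
suffices to realize $Z=\{z_0\}$ with ten switches. We use the complete binary tree
of height $2$, with
$$L=2z_0,\qquad L_0=z_0+1,\qquad M=16L,$$
and with period $P=48L$ for all flows. The load is $17/48$.

\emph{Case $z<z_0$.} Here $D=18L+2\leq P/2$, and Proposition~\ref{small} gives
stability.

\emph{Case $z=z_0$.} Proposition~\ref{half} gives traps at the children of the
root, with $T=32L-z_0-1\geq31L$. The header of a root packet is followed by $z$
flits, so one packet is a block. As in the proof of Theorem~\ref{equal}, the traps
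clear in $3L$ slots. We have $C+\lambda=4L+1\leq T$ and $P<2T$, so
Proposition~\ref{repeat} gives instability.

\emph{Case $z>z_0$.} Let us first make $\alpha_v$ unbounded for both children $v$
of the root. Then a root packet waits in its source queue for at most one other
packet, and has entered $\alpha_v$ entirely within $2L_0+1\leq3L$ slots of its
release.

Five flows use $N_v$. One packet of each needs in total
$2M+6L+3L_0\leq41L$ crossings of output links of $N_v$. Since $41L+3L<P$, the flits
that appear in $N_v$ during $41L+1$ consecutive slots come from at most one packet
of each flow. By Proposition~\ref{basic}(b), a busy period of $N_v$ therefore lasts
at most $41L$ slots. So all delays are at most $44L<P$.

In particular, when a flit crosses $p_v$, the buffer $\alpha_v$ contains only
earlier flits of the same packet. There are fewer than $L_0\leq z$ of them.
Restoring the size $z$ of $\alpha_v$ thus changes no run, and the network is
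stable.
\end{proof}

\end{document}
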